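# Fixed Weights for Infinitely Many PDEs: Separating Fourier Attention from Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

PDE foundation models predict the next frame of a trajectory without being told the equation. DPOT does so with Fourier attention, a layer that applies one MLP to all Fourier modes. Universal approximation cannot distinguish this layer from its competitors, which are also universal. We ask whether a nonlinearity in frequency can do something that a nonlinearity in space cannot, and we prove that it can. Two Fourier attention layers with fixed weights forecast every stable constant-coefficient linear system of $m$ fields from $2m$ frames, in every dimension and at every resolution. Networks built from Fourier multipliers, smooth pointwise activations and softmax attention fail already for $m=1$. At fixed depth and layer norms, and without positional encoding, they improve on the zero prediction by at most $\tilde O(N^{-1/2})$ on $N$ grid points, whatever their width. This exponent is sharp, and adding coordinates still leaves a polynomial bound. At fixed width the failure extends to all Lipschitz activations, and it occurs even for advection at an unknown constant speed.

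## 1 Introduction

A neural operator is usually trained on one equation. A pre-trained model must serve many equations with the same weights, so it has to read the dynamics from its input frames. Hao et al. (2024) built such a model, DPOT, from a variant of the AFNO mixer of Guibas et al. (2021). They report that it outperforms self-attention, that it outperforms a jointly trained Fourier neural operator (FNO) on most datasets, and that its weights transfer from two dimensions to three.

Their theoretical support is a universal approximation statement. Such statements also hold for FNOs, and they allow the weights to depend on a compact set of inputs. They therefore leave a basic question about the design open. FNO is linear in frequency and nonlinear in space, whereas Fourier attention is nonlinear in frequency. *Does this difference matter for forecasting an unknown PDE?*

**Our approach:** We let the number of active Fourier modes grow and ask which architectures succeed with bounded weights. For a linear equation with constant coefficients, every mode poses the same small extrapolation problem, which a shared MLP can solve. The difficult part is to prove that a deep network with spatial nonlinearities cannot imitate this. We give two arguments. The first shows that a plane-wave perturbation stays spread out in every layer, so the network responds almost linearly to each mode. The second shows that the network treats the frames as if they were independent noise. Our contributions are:

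- We construct a two-layer Fourier attention forecaster whose weights are independent of the equation, the dimension and the resolution. Its context length and its worst-case noise amplification are optimal among all forecasters (Theorem 3.2).
- We prove a lower bound for FNOs, convolutional networks, softmax transformers and their hybrids that involves neither the width nor the number of retained modes (Theorem 4.2 and Proposition 4.4).
- We prove that a single unknown coefficient defeats such networks when their size and norms are bounded (Theorem 4.3).

## 2 Related Work

### 2.1 Neural Operators

FNO (Li et al., 2020) is universal on compact sets (Kovachki et al., 2021). Lanthaler, Li and Stuart (2023) showed that spatial averaging already supplies enough nonlocality, and Wen and Mishra (2026) used this to show that Transolver stays universal without token attention.

The closest separation we know is that of Lanthaler, Molinaro, Hadorn and Mishra (2023). It shows that FNO is more efficient than architectures with linear reconstruction on advection-dominated problems. Lanthaler and Stuart (2023) bound the size of FNOs from below for worst-case members of smoothness classes. Our lower bounds concern explicit linear PDEs that another architecture solves at constant size, and the first of them allows arbitrarily many parameters. We know of no earlier separation between Fourier attention and FNO.

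### 2.2 Pre-training and Forecasting of Unknown Dynamics

Yang et al. (2023) and McCabe et al. (2023) train one model on many equations. Cole et al. (2024) analyze in-context learning of elliptic problems by linear transformers. Gregory et al. (2026) give conditions under which learned solvers transfer between dimensions.

Extrapolating a scalar sequence with an unknown recurrence goes back to Prony. Ostrovskii (2024), continuing work of Juditsky and Nemirovski, studies its statistics and the norms of causal prediction filters. Kirszbraun's theorem is an established way to build stable decoders (Cohen et al., 2022). Our positive result combines these ideas, and the main novelty lies in the lower bounds.

The first lower bound controls Hessians through sup norms, as in applications of second-order Poincaré inequalities (Chatterjee, 2009). The second uses Volterra expansions (Boyd and Chua, 1985) and the passage from polynomial to Lipschitz maps used in message passing (Bayati et al., 2015; Dudeja et al., 2023). There the iterates have Gaussian limits. Ours need not, so we require an additional argument to control high moments.

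## 3 Proposed Method

### 3.1 Overview

Let $G=(\mathbb Z/n\mathbb Z)^d$, where $n\ge3$ is odd, and let $N=n^d$. A grid point $x\in\{0,\dots,n-1\}^d$ represents the point $x/n$ of the unit torus. Frequencies are integer vectors with $|k_j|<n/2$. We use the unitary transform

$$e_k(x)=N^{-1/2}e^{2\pi i k\cdot x/n},\qquad \hat z(k)=\mathcal Fz(k)=\sum_x z(x)\overline{e_k(x)} .$$

For a field with several channels, $|z(x)|$ is the Euclidean norm, $\|z\|^2=\sum_x|z(x)|^2$ and $\|z\|_\infty=\max_x|z(x)|$. A forecaster receives the frames $u^{<T}=(u^0,\dots,u^{T-1})$ as $T$ channels and must predict $u^T$.

**Definition 3.1.** Let $\mathcal E_m$ be the set of complex sequences $(y_t)_{t\ge0}$ that satisfy a monic linear recurrence of order $m$ with all characteristic roots in the closed unit disc. Let $\mathcal U_m$ be the set of real scalar trajectories with $(\hat u^t(k))_{t\ge0}\in\mathcal E_m$ for every $k$. The recurrence may depend on $k$.

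Consider a constant-coefficient system $\partial_tw=A(\nabla)w$ of $m$ real fields, of any order, with initial data band-limited to the grid. Call it stable if it has no exponentially growing mode. By the Cayley–Hamilton theorem, each component of a stable system, sampled at equal time steps, lies in $\mathcal U_m$. The other components may be hidden. Examples include advection, diffusion, dispersive equations and the linearized shallow-water equations.

### 3.2 Model Architecture

A Fourier attention layer is the map

$$z\longmapsto \operatorname{Re}\mathcal F^{-1}\big[W_2\,\sigma(W_1\hat z+b_1)+b_2\big].$$

As in AFNO, the weights are complex and shared by all frequencies, and $\sigma$ acts separately on real and imaginary parts. We compose two such layers.

In terms of DPOT, we take patch size one, omit normalization, and let temporal aggregation stack the frames. Residual connections can be accommodated by writing to fresh channels. Several observed fields can be handled with one head each.

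### 3.3 Analysis of the Model

Let $\kappa=\kappa(m,T)\in[0,\infty]$ be the least constant such that

$$|y_T|\le\kappa\,|(y_0,\dots,y_{T-1})|\qquad\text{for all }y\in\mathcal E_{2m}.$$

If $T\ge2m$, then $\kappa^2\le\binom{4m}{2m}-1$, because the recurrence coefficients are bounded by binomial coefficients. If $T<2m$, then $y_0,\dots,y_T$ can be chosen freely and $\kappa=\infty$.

**Theorem 3.2 (One forecaster for all equations).** *Let $T\ge2m$ and $\varepsilon>0$. There is a composition $\mathcal A$ of two ReLU Fourier attention layers, with weights depending only on $(m,T,\varepsilon)$, such that*

$$\|\mathcal A(v)-u^T\|\le\kappa\,\|v-u^{<T}\|+\varepsilon\|v\| \tag{1}$$

*for all $d$ and $n$, all $u\in\mathcal U_m$ and all real inputs $v$. With GELU in place of ReLU, the same holds with an additional term $\varepsilon\sqrt N$.*

*Conversely, fix any grid and any $T$. If for every $\varepsilon>0$ some map satisfies (1) with a constant $\kappa'$ in place of $\kappa$, then $\kappa'\ge\kappa$. In particular, $2m$ frames are necessary.*

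The term $\varepsilon\sqrt N$ is a root-mean-square error of $\varepsilon$ per grid point. Taking $v$ to be a noisy history bounds the denoising loss used to train DPOT. The proof is in Appendix A.

## 4 Lower Bounds

### 4.1 Setup

Let $\xi$ have independent standard normal entries on $G$. Let $\theta_k$ be real phases, independent of $\xi$, with $\theta_{-k}=-\theta_k$. Put

$$\hat u^t(k)=e^{it\theta_k}\,\hat\xi(k).$$

We use two laws for the phases.

- **Generic dispersion.** We draw one independent phase, uniform on $[-\pi,\pi]$, for each pair $\pm k\ne0$. By polynomial interpolation, $u$ solves $\partial_tu=P(\nabla)u$ for some odd real polynomial $P$.
- **One unknown coefficient.** We take $\theta_k=a\,\omega(k)$, where $\omega$ is a fixed nonzero odd real polynomial and $a$ has a fixed probability density. The choice $\omega(k)=k_1$ gives advection, and $\omega(k)=k_1^3$ gives the Airy equation.

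In both cases $u\in\mathcal U_1$. Fourier attention therefore reaches any prescribed relative accuracy with two frames and fixed weights. For another forecaster $\mathcal N$ with output $\mathcal N(u^{<T})$, define

$$\rho(\mathcal N)=\frac1N\,\mathbb E\langle\mathcal N(u^{<T}),u^T\rangle .$$

Since $\mathbb E\|u^T\|^2=N$, expanding the square gives

$$\mathbb E\|\mathcal N(u^{<T})-u^T\|^2\ge(1-2\rho(\mathcal N))\,\mathbb E\|u^T\|^2 .$$

Thus a forecaster with small $\rho$ gains almost nothing over predicting zero.

### 4.2 Baselines

**Definition 4.1.** A *spatial network* of depth $L$ and norm at most $B\ge1$ is a composition $\Lambda_L\circ\dots\circ\Lambda_1$ with one output channel. Its input is $(u^{<T},p)$, where $p$ is a deterministic positional encoding. Each layer has one of two forms:

1. a real linear map of operator norm at most $B$ that commutes with grid translations;
2. an interaction $\Lambda_\psi(z)(x)=\frac1N\sum_y\psi(z(x),z(y))$, where $\psi$ is $B$-Lipschitz.

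The network is *smooth* if every $\psi$ is $C^2$ and $\|D\psi(s)-D\psi(s')\|_F\le B|s-s'|$, where $\|\cdot\|_F$ is the Frobenius norm.

The first form includes channel mixing, convolutions of stride one, and Fourier multipliers that keep all modes. The second includes pointwise maps. Entrywise GELU is smooth with an absolute constant $B$ at every width, so an FNO is a smooth spatial network whose norm is controlled by its spectral norms.

Softmax attention on layer-normalized tokens is also covered, with the usual positive constant in the normalization. One interaction computes the numerator and denominator. A pointwise map, smoothly cut off outside their compact range, then divides them. The resulting $B$ depends on the weights and the width but not on $n$.

### 4.3 Main Results

We measure the roughness of the positional encoding by

$$\delta(p)=\min_{\emptyset\ne H\subset G}\Big(|H|^{-1/2}+\max_{h\in H}N^{-1/2}\|p(\cdot+h)-p\|\Big).$$

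With no encoding, $\delta(p)=N^{-1/2}$. For the coordinates $p(x)=x/n$, take $H=\{0,\dots,R-1\}^d$. This gives $\delta(p)\le R^{-d/2}+\sqrt{dR/n}$, and $R=\lceil n^{1/(d+1)}\rceil$ yields $\delta(p)=O_d(N^{-1/(2d+2)})$.

**Theorem 4.2 (Width does not help).** *Under generic dispersion, every smooth spatial network of depth $L$ and norm at most $B$ satisfies*

$$|\rho(\mathcal N)|\le(CBT)^{3L^2}(\log N)^{L/2}\,\delta(p),$$

*where $C$ is an absolute constant.*

Suppose that such a network uses coordinates and halves the squared error of the zero prediction, with $d$ and $T$ fixed. At fixed depth it needs $B\ge N^{c_d/L^2}$ for large $N$, with $c_d>0$. At fixed norm it needs depth $\Omega(\sqrt{\log N})$.

Generic dispersion has many unknown parameters. For networks of bounded size, one is enough.

**Theorem 4.3 (One unknown coefficient).** *Fix $d$, $T$ and a Riemann-integrable encoding $p$ on $[0,1]^d$, sampled at the points $x/n$. Let $\mathcal N_n$ be spatial networks whose depths, widths, norms and values $|\psi(0)|$ are bounded independently of $n$. Under the law with one unknown coefficient, $\rho(\mathcal N_n)\to0$ as $n\to\infty$.*

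Here ReLU is allowed, and all weights and multipliers may be chosen anew at each resolution. The proofs are in Appendices B and C.

### 4.4 Ablations

**The rate.** The power of $N$ in Theorem 4.2 is optimal when there is no encoding.

**Proposition 4.4.** *For $T\ge2$ and every grid, some smooth spatial network of depth three, with no encoding and with norm bounded by an absolute constant, has $\rho\ge\frac13N^{-1/2}$.*

**The spectrum of the data.** The failure is not caused by poorly resolved modes. Let $K$ be an orthogonal projection onto a symmetric set containing a fixed fraction of the frequencies. The frames $Ku^t$ solve the same equation, and

$$\mathbb E\langle\mathcal N(Ku^{<T}),Ku^T\rangle=N\rho(K\mathcal NK).$$

Both theorems therefore apply to data with any fixed number of grid points per shortest wavelength.

**Rough encodings.** Theorem 4.2 says nothing when $\delta(p)$ is of order one. This restriction is natural. The Fourier transform factors into a convolution and two multiplications by a chirp (Bluestein, 1970), so a chirp encoding offers a way to move the nonlinearity into frequency.

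## 5 Conclusion

The basis in which a neural operator applies its nonlinearity determines what it can forecast with bounded weights. An MLP shared across frequencies handles all stable constant-coefficient systems of a given size at once. Spatial networks of bounded size and norm fail on broadband advection, and for general dispersive equations smooth ones fail at every width.

## A Proof of Theorem 3.2

**Step 1. A predictor for one mode.** The difference of two sequences in $\mathcal E_m$ lies in $\mathcal E_{2m}$. Hence $y_{<T}\mapsto y_T$ is well defined and $\kappa$-Lipschitz on the cone $\{y_{<T}:y\in\mathcal E_m\}\subset\mathbb C^T$. Kirszbraun's theorem extends Lipschitz maps between Euclidean spaces without increasing the constant. It gives a $\kappa$-Lipschitz extension $\Phi_0:\mathbb C^T\to\mathbb C$.

Put $\nu(s)=\sum_t(|\operatorname{Re}s_t|+|\operatorname{Im}s_t|)$. Define $\Phi(s)=\nu(s)\Phi_0(s/\nu(s))$ and $\Phi(0)=0$. Since $\mathcal E_m$ is a cone,

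$$|\Phi(s)-y_T|\le\kappa|s-y_{<T}|\qquad(s\in\mathbb C^T,\ y\in\mathcal E_m).$$

Shallow networks with a continuous nonpolynomial activation are dense on compact sets (Leshno et al., 1993). We approximate $\Phi_0$ on $\{\nu=1\}$ within $\varepsilon/\sqrt{2T}$, using the absolute value as activation. Extending homogeneously gives a finite sum

$$\tilde\Phi(s)=\sum_jc_j\,\big|\operatorname{Re}\big(w_j\cdot s+r_j\nu(s)\big)\big|,\qquad c_j\in\mathbb C,\ w_j\in\mathbb C^T,\ r_j\in\mathbb R .$$

Because $\nu(s)\le\sqrt{2T}|s|$, it satisfies

$$|\tilde\Phi(s)-y_T|\le\kappa|s-y_{<T}|+\varepsilon|s|. \tag{2}$$

**Step 2. Realization by two layers.** Let $\sigma$ be ReLU acting on real and imaginary parts, and put $\sigma_+(\zeta)=\sigma(\zeta)+\sigma(-\zeta)$. Then

$$\zeta=\sigma(\zeta)-\sigma(-\zeta),\qquad 2|\operatorname{Re}\zeta|=\sigma_+(\zeta)-i\,\sigma_+(i\zeta).$$

So the first MLP can compute $s\mapsto(s,\nu(s))$. This map commutes with conjugation, and therefore the inverse transform of its output is already real. The second MLP computes $\tilde\Phi$.

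Apply (2) at each frequency, and use Minkowski's inequality and Parseval's identity. The final real part does not increase the distance to the real field $u^T$. This proves (1).

For GELU, note that $\sup_t|\mathrm{GELU}(Rt)/R-\mathrm{ReLU}(t)|=O(1/R)$. Substituting the rescaled activation changes each layer by $O(\sqrt N/R)$ in norm. The ReLU layers are Lipschitz uniformly in the grid, so a large $R$ depending only on $(m,T,\varepsilon)$ suffices.

**Step 3. Optimality.** Let $y\in\mathcal E_{2m}$ have distinct nonzero roots. It is a sum of $2m$ exponentials, so $y=y'-y''$ with $y',y''\in\mathcal E_m$. Place these sequences at a frequency $k\neq0$ and their conjugates at $-k$. This gives $u',u''\in\mathcal U_m$.

Apply (1) to both trajectories with the same input $v=u'^{<T}$, and let $\varepsilon\to0$. We obtain $|y_T|\le\kappa'|y_{<T}|$. Perturbing the roots within the disc, with the initial values fixed, extends this inequality to all of $\mathcal E_{2m}$. Hence $\kappa'\ge\kappa$. ∎

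## B Proofs of Theorem 4.2 and Proposition 4.4

### B.1 Preliminaries

We use the Gaussian Poincaré inequality in $L^q$ (Pisier, 1986). For a Lipschitz function $f$ of a standard Gaussian vector and $q\ge2$,

$$\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\big\||\nabla f|\big\|_{L^q}. \tag{3}$$

Derivatives are extended complex-linearly to complex directions. Below, $g$ may be complex and $h$ is real.

**Lemma B.1.** *Every layer of a smooth spatial network satisfies*

$$\|D\Lambda\|\le3B,\qquad \|D^2\Lambda[g,h]\|\le3B\|g\|_\infty\|h\|,\qquad \|D\Lambda(z)-D\Lambda(z')\|_F\le3B\|z-z'\|.$$

*Proof.* This is clear for linear layers. For an interaction, put $\bar h(x)=(|h(x)|^2+\|h\|^2/N)^{1/2}$, so that $\|\bar h\|=\sqrt2\|h\|$. By Jensen's inequality,

$$|D\Lambda[h](x)|\le B\bar h(x),\qquad |D^2\Lambda[g,h](x)|\le\sqrt2B\|g\|_\infty\bar h(x).$$

These give the first two bounds.

The Jacobian is the sum of a block-diagonal matrix with blocks $\frac1N\sum_yD_1\psi(z(x),z(y))$ and a full matrix with blocks $\frac1ND_2\psi(z(x),z(y))$. Replacing $z$ by $z'$ changes them by at most $\sqrt2B\|z-z'\|$ and $\sqrt{2/N}\,B\|z-z'\|$ in Frobenius norm. ∎

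Let $z_l$ be the output of layer $l$, with $z_0=(u^{<T},p)$. Let $J_l$ be its Jacobian with respect to the frames, and put $\beta=(3B)^L$. The chain rule and Lemma B.1 give

$$\|J_l\|\le\beta,\qquad \|D^2z_l[g,h]\|\le\beta\,\|h\|\sum_{r<l}\|J_rg\|_\infty . \tag{4}$$

Changing one factor of the Jacobian at a time also gives

$$\|J_l(u,p)-J_l(u,p')\|_F\le L\beta^2\|p-p'\|. \tag{5}$$

Let $e_{k,t}$ be the input direction that equals $e_k$ in frame $t$ and vanishes elsewhere. Put $\Gamma_{k,t}=\sum_{l<L}\|J_le_{k,t}\|_\infty$.

**Lemma B.2 (Plane waves stay spread out).** *For every fixed $\theta$ and $t<T$,*

$$\frac1N\sum_k\big(\mathbb E_\xi\Gamma_{k,t}^2\big)^{1/2}\le L^2\beta^2\big(C\beta\sqrt{T\log N}\big)^{L-1}\delta(p).$$

*Proof.* We first bound the means $\mu_{l,k}(x;p)=\mathbb E_\xi|(J_le_{k,t})(x)|$. By (4), $\|\mu_{l,k}\|\le\beta$.

Write $\tau_hp=p(\cdot+h)$ for $h\in G$. The layers commute with $\tau_h$, the law of the frames is invariant under $\tau_h$, and $\tau_h$ multiplies $e_k$ by a phase. Hence

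$$\mu_{l,k}(x+h;p)=\mu_{l,k}(x;\tau_hp).$$

It follows that

$$|\mu_{l,k}(x+h;p)-\mu_{l,k}(x;p)|\le\Delta_{k,h}:=\mathbb E_\xi\big\|\big(J_l(u,\tau_hp)-J_l(u,p)\big)e_{k,t}\big\| .$$

Averaging over $h\in H$ and using Cauchy–Schwarz gives

$$\|\mu_{l,k}\|_\infty\le\beta|H|^{-1/2}+\frac1{|H|}\sum_{h\in H}\Delta_{k,h}.$$

The directions $e_{k,t}$ are orthonormal, so (5) implies $\sum_k\Delta_{k,h}^2\le L^2\beta^4\|\tau_hp-p\|^2$. Optimizing over $H$, we obtain

$$\frac1N\sum_k\|\mu_{l,k}\|_\infty\le L\beta^2\delta(p). \tag{6}$$

We now bound the fluctuations. The linear map $\xi\mapsto u^{<T}$ has norm $\sqrt T$. By (4), for each $x$ the Lipschitz function $\xi\mapsto|(J_le_{k,t})(x)|$ has gradient of norm at most $\sqrt T\beta\sum_{r<l}\|J_re_{k,t}\|_\infty$ almost everywhere.

Take $q=2\log N$, and let $\gamma_l$ be the $L^q$ norm of $\|J_le_{k,t}\|_\infty$. Taking a maximum over $N$ sites costs a factor $N^{1/q}=\sqrt e$ in $L^q$. Thus (3) gives

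$$\gamma_l\le\|\mu_{l,k}\|_\infty+A\sum_{r<l}\gamma_r,\qquad A=C\beta\sqrt{T\log N}.$$

By induction, $\sum_{l<L}\gamma_l\le(1+A)^{L-1}\sum_{l<L}\|\mu_{l,k}\|_\infty$. Average over $k$ and apply (6). ∎

### B.2 Proof of the Theorem

**Step 1. Integration by parts in the data.** Let $S$ be the orthogonal map with $Se_k=e^{i\theta_k}e_k$, so that $u^t=S^t\xi$. Apply the Gaussian identity $\mathbb E\langle f(\xi),\xi\rangle=\mathbb E\operatorname{tr}Df(\xi)$ to $f=S^{-T}z_L$, where the exponent denotes a power. Computing the trace in the Fourier basis gives

$$\rho(\mathcal N)=\frac1N\sum_{t<T}\sum_k\mathbb E\Big[e^{-i(T-t)\theta_k}\,\langle J_Le_{k,t},e_k\rangle\Big].$$

The terms with $k=0$ contribute at most $T\beta/N$ in modulus.

**Step 2. Integration by parts in the phase.** Let $k\ne0$. Condition on $\xi$ and on all phases except $\theta_k=-\theta_{-k}$. The inner product above is a periodic $C^1$ function of the uniform phase $\theta_k$. Its derivative is $\langle D^2z_L[e_{k,t},h],e_k\rangle$, where $h=\partial_{\theta_k}u^{<T}$ satisfies

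$$\|h\|^2=2|\hat\xi(k)|^2\sum_{s<T}s^2\le T^3|\hat\xi(k)|^2 .$$

Since $T-t$ is a positive integer, integration by parts and (4) bound the $(t,k)$ term by

$$T^{3/2}\beta\,\mathbb E\big[|\hat\xi(k)|\,\Gamma_{k,t}\big]\le T^{3/2}\beta\,\mathbb E_\theta\big(\mathbb E_\xi\Gamma_{k,t}^2\big)^{1/2}.$$

**Step 3. Summation.** By Lemma B.2,

$$|\rho(\mathcal N)|\le\frac{T\beta}N+T^{5/2}L^2\beta^3\big(C\beta\sqrt{T\log N}\big)^{L-1}\delta(p).$$

Finally, $\delta(p)\ge N^{-1/2}$ and $\beta^{L+2}\le(3B)^{3L^2}$, which gives the stated bound. ∎

### B.3 Proof of the Proposition

We treat a complex channel as two real channels. For every $k$, the first layer outputs the channels

$$s_k(x)=\hat u^{T-2}(k)e_k(x),\qquad s_k'(x)=\hat u^{T-1}(k)e_k(x).$$

This map commutes with translations and has norm one.

Let $\phi(s,s')=s'^2\bar s/(1+|s|^2+|s'|^2)$, which has bounded first and second derivatives. The second layer computes $c_k=N^{-1}\phi(\sqrt Ns_k,\sqrt Ns_k')$ pointwise. It acts on disjoint blocks of channels, so it is smooth with an absolute constant. The third layer returns $\operatorname{Re}\sum_k\hat c_k(k)e_k$ and has norm at most one.

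The $k$-th Fourier coefficient of the output is $N^{-1/2}\hat u^T(k)\,X_k/(1+2X_k)$, where $X_k=|\hat\xi(k)|^2$ has mean one. The function $X\mapsto X^2/(1+2X)$ is convex, so Jensen's inequality gives $\rho\ge\frac13N^{-1/2}$. ∎

## C Proof of Theorem 4.3

### C.1 Preliminaries and Definitions

Let $\mathbb E$ refer to the law with one unknown coefficient. Let $\mathbb E_0$ refer to the *null law*, under which $u^0,\dots,u^T$ are independent white noises. In this appendix, a field is a sequence, indexed by $n$, of grid functions that depend continuously on the frames. Define

$$[f]_q=\limsup_n\Big(\frac1N\sum_x\mathbb E_0|f(x)|^q\Big)^{1/q},\qquad [f]=\max\Big\{[f]_2,\ \limsup_n\Big(\frac1N\mathbb E\|f\|^2\Big)^{1/2}\Big\}.$$

Let $\Pi_j$ be the projection onto the $j$-th Wiener chaos of the null law. We use Wick's formula and the hypercontractive bound $\|\Pi_jf\|_{L^q}\le(q-1)^{j/2}\|f\|_{L^2}$ for $q\ge2$ (Janson, 1997).

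**Definition C.1.** Let $\mathcal V$ consist of the real fields that are finite sums of terms

$$e^{2\pi i\ell\cdot x/n}\sum_{k_1,\dots,k_r}F_n(k_1,\dots,k_r)\prod_{j=1}^r\hat u^{t_j}(k_j)\,e_{k_j}(x). \tag{7}$$

Here $\ell\in\mathbb Z^d$, $r\ge0$ and the $t_j$ do not depend on $n$. The symbols $F_n$ are deterministic and uniformly bounded. A field is *approximable* if each of its channels lies in the closure of $\mathcal V$ under $[\,\cdot\,]$.

The class $\mathcal V$ is closed under sums and products. It is closed under uniformly bounded real Fourier multipliers, including spatial averaging, since these multiply $F_n$ by a bounded function of $\ell+\sum_jk_j$.

It is also closed under each $\Pi_j$. Indeed, Wick's formula expresses the projection of (7) as a fixed linear combination of partial contractions. Contracting two factors gives either zero or the symbol $\frac1N\sum_kF_n(\dots,k,\dots,-k,\dots)$, which is still bounded. In particular, for $Y\in\mathcal V$ the field $\mathbb E_0Y$ belongs to $\mathcal V$ and is bounded uniformly in $x$ and $n$.

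**Lemma C.2 (The two laws have the same moments).** *For $Y\in\mathcal V$,*

$$\frac1N\sum_x\big(\mathbb EY(x)-\mathbb E_0Y(x)\big)\to0.$$

*Consequently, $[f]=[f]_2$ for every approximable $f$.*

*Proof.* Conditionally on $a$, the frames are Gaussian, with

$$\mathbb E\big[\hat u^t(k)\hat u^s(k')\mid a\big]=\mathbf 1_{k'=-k}\,e^{i(t-s)a\omega(k)}.$$

Under the null law, this covariance is $\mathbf 1_{k'=-k}\mathbf 1_{t=s}$.

Expand the expectation of (7) into pairings. Pairings that join only equal times contribute equally under both laws. Any other pairing contributes zero under the null law. Under the other law, its contribution is at most $\sup_n\|F_n\|_\infty$ times the average, over independent uniform frequencies $k_j$, of

$$\Big|\varphi\Big(\sum_j(t_j-s_j)\,\omega(k_j)\Big)\Big| .$$

Here $(t_j,s_j)$ are the paired times and $\varphi$ is the characteristic function of $a$.

The argument of $\varphi$ is a polynomial of some degree $D\ge1$. After division by $n^D$, it converges in law to its leading homogeneous part at a uniform point of a cube, which is almost surely nonzero. Its modulus therefore tends to infinity in probability. By the Riemann–Lebesgue lemma, the average tends to zero.

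Applying this to $Y^2$ gives $[Y]=[Y]_2$, and the equality passes to the closure. ∎

The next lemma lets us pass from second moments to higher ones. Mendel and Naor (2014) use analyticity of a semigroup in a related way.

**Lemma C.3.** *For $q\ge2$ and $\eta>0$ there is a finite real combination $\Theta=\sum_jc_j\Pi_j$, with coefficients independent of the dimension, such that every real Lipschitz function of a standard Gaussian vector satisfies*

$$\|f-\Theta f\|_{L^q}\le\eta\,\big(\operatorname{Lip}f+\|f\|_{L^q}\big).$$

*Proof.* Let $U_\zeta=\sum_j\zeta^j\Pi_j$ for $|\zeta|<1$. Let $X$ and $X'$ be independent standard Gaussian vectors. The path $X\cos\alpha+X'\sin\alpha$ has a standard Gaussian velocity independent of its position. Integrating along this path and using Mehler's formula gives

$$\|f-U_rf\|_{L^q}\le\sqrt q\,\arccos(r)\operatorname{Lip}f\qquad(0<r<1).$$

Fix $r$ so that the right side is at most $\eta\operatorname{Lip}f$.

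A symmetric Markov semigroup extends to a holomorphic family of contractions on $L^q$ in the sector $|\arg s|<\pi/q$ (Stein, 1970, Chapter III). Hence $U_\zeta$ is holomorphic and contractive on $\{e^{-s}:|\arg s|<\pi/q\}$. This set contains $(0,1)$ and a punctured disc around $0$, where the singularity is removable.

Choose an ellipse $\mathcal C$ surrounding $[0,r]$ whose closed interior lies in the resulting domain. Runge's theorem, in the variable $1/\zeta$, approximates $1/(\zeta-r)$ uniformly on $\mathcal C$ by finite sums $\sum_{j\ge0}c_j\zeta^{-j-1}$. Cauchy's formula gives

$$U_rf-\sum_jc_j\Pi_jf=\frac1{2\pi i}\oint_{\mathcal C}\Big(\frac1{\zeta-r}-\sum_jc_j\zeta^{-j-1}\Big)U_\zeta f\,d\zeta .$$

For a good enough approximation, the right side has $L^q$ norm at most $\eta\|f\|_{L^q}$. Replacing each $c_j$ by its real part does not increase the error. ∎

**Lemma C.4.** *Let $f$ be approximable. Suppose that $|\mathbb E_0f(x)|$ and the Lipschitz constant of $f(x)$ in the frames are bounded uniformly in $x$ and $n$. Then $f$ lies in the closure of $\mathcal V$ under $[\,\cdot\,]_q$ for every $q\ge2$.*

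*Proof.* We treat one channel. By (3), all null moments of $f(x)$ are bounded uniformly in $x$ and $n$. Let $V\ge1$ bound $(\mathbb E_0f(x)^2)^{1/2}$. Given $\eta>0$, use Lemma C.3 to choose $\Theta$ with $[f-\Theta f]_q\le\eta$.

Take $Y_1\in\mathcal V$ with $[f-Y_1]_2\le\eta'$, and put $v(x)=\mathbb E_0Y_1(x)^2$. This is a bounded deterministic element of $\mathcal V$. The variable $\min(1,V/\sqrt{v(x)})\,Y_1(x)$ is the projection of $Y_1(x)$ onto the $L^2$ ball of radius $V$ under the null law. It is therefore no farther from $f(x)$ than $Y_1(x)$ is.

Approximate $s\mapsto\min(1,V/\sqrt s)$ uniformly by a polynomial on the range of $v$. This produces $Y_2\in\mathcal V$ with

$$[f-Y_2]_2\le2\eta',\qquad \big(\mathbb E_0|f(x)-Y_2(x)|^2\big)^{1/2}\le3V\quad\text{for all }x,n.$$

Hypercontractivity at each site now gives

$$[\Theta f-\Theta Y_2]_q^q\le C_{\Theta,q}\,(3V)^{q-2}(2\eta')^2 .$$

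For small $\eta'$, the field $\Theta Y_2\in\mathcal V$ is within $2\eta$ of $f$ under $[\,\cdot\,]_q$. ∎

### C.2 Proof of the Theorem

It suffices to show that every subsequence has a further subsequence along which $\rho\to0$. We may therefore assume that the depth, widths and layer types are constant. By Arzelà–Ascoli, we may also assume that the maps $\psi_n$ of each interaction converge locally uniformly. Every layer is $3B$-Lipschitz for $\|\cdot\|$, by the first estimate in the proof of Lemma B.1 applied to differences.

We show by induction that every layer output is approximable. The frames belong to $\mathcal V$. The encoding is approximable, because trigonometric polynomials are dense in $L^2$ and Riemann sums converge. Linear layers preserve approximability. It remains to treat $\Lambda_{\psi_n}(z)$, where $z$ is an approximable layer output. Fix $\varepsilon>0$.

**Step 1. Controlling the mean.** Choose $Y_0$ with channels in $\mathcal V$ and $[z-Y_0]\le\varepsilon$, and set

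$$z'=z-\mathbb E_0(z-Y_0).$$

The map $\mathbb E_0$ preserves $\mathcal V$ and does not increase $[\,\cdot\,]$. Hence $z'$ is approximable and $[z-z']\le\varepsilon$.

Each $z'(x)$ is $(3B)^L$-Lipschitz in the frames, and its null mean $\mathbb E_0Y_0(x)$ is uniformly bounded. Put $W(s)=\prod_i\cosh s_i$ on the domain of $\psi_n$. Gaussian concentration gives

$$M:=\sup_{n,x,y}\mathbb E_0\,W\big(z'(x),z'(y)\big)^2<\infty .$$

**Step 2. A polynomial with a polynomial error bound.** Polynomials are dense, in the norm $\sup|f|/W$, among continuous functions that are $o(W)$ at infinity. Indeed, an annihilating measure integrates $W$, so its Fourier transform is analytic near the real space. All its derivatives vanish at zero, and hence the measure is zero.

Put $\eta=\varepsilon/\sqrt{M+1}$. The maps $\psi_n$ converge locally uniformly and have uniformly linear growth. So one polynomial map $P$ satisfies $|\psi_n-P|\le\eta W$ for all large $n$.

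The Taylor polynomials of $W^2$ contain only even powers with positive coefficients, and they increase to $W^2$. One of sufficiently high degree dominates $|\psi_n-P|^2/\eta^2$ outside a compact set, uniformly in $n$. On that compact set, a higher one is at least $W^2/2$. Thus there is a polynomial $Q$ such that, for all large $n$,

$$|\psi_n-P|^2\le2\eta^2Q,\qquad 0\le Q\le W^2. \tag{8}$$

**Step 3. Transferring the error bound.** Take $q=\max(2,\deg Q)$. By Lemma C.4 and Hölder's inequality, there is $Y$ with channels in $\mathcal V$ such that $[z'-Y]_q\le\varepsilon$ and

$$\limsup_n\frac1{N^2}\sum_{x,y}\mathbb E_0\,Q\big(Y(x),Y(y)\big)\le M+1 .$$

The field $\Lambda_Q(Y)$ is built from products and spatial averages, so it lies in $\mathcal V$. By Lemma C.2, the last bound also holds with $\mathbb E$ in place of $\mathbb E_0$. The same lemma gives $[z'-Y]=[z'-Y]_2\le\varepsilon$.

Jensen's inequality and (8) now yield $[\Lambda_{\psi_n}(Y)-\Lambda_P(Y)]\le\sqrt2\,\varepsilon$. Therefore

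$$[\Lambda_{\psi_n}(z)-\Lambda_P(Y)]\le(6B+\sqrt2)\,\varepsilon .$$

The channels of $\Lambda_P(Y)$ lie in $\mathcal V$, which completes the induction.

**Step 4. The correlation vanishes.** Choose $Y\in\mathcal V$ with $[\mathcal N_n-Y]\le\varepsilon$. Apply Lemma C.2 to $Yu^T$, and apply Cauchy–Schwarz under each law. This gives

$$\limsup_n\frac1N\,\big|\mathbb E\langle\mathcal N_n,u^T\rangle-\mathbb E_0\langle\mathcal N_n,u^T\rangle\big|\le2\varepsilon .$$

Under the null law, $u^T$ is centered and independent of the input, so the second expectation is zero. Since $\varepsilon$ is arbitrary, $\rho(\mathcal N_n)\to0$. ∎

## D Limitations

The results concern representation and do not show that training finds the forecaster of Theorem 3.2. That theorem covers linear constant-coefficient equations on periodic grids. Its width is independent of the grid, but we do not bound it polynomially in $T$. Its noise constant is optimal for worst-case perturbations, and we make no such claim for Gaussian noise.

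The lower bounds use broadband data and time steps that do not shrink with the mesh. They do not cover hard attention or general encodings that oscillate at the grid scale. Theorem 4.3 gives no rate, and the constants in Theorem 4.2 are too large to account for measured differences at resolution $128^2$.
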